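# On the Gap Between the Polyhedral Lovász–Schrijver Relaxations of the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how much can be gained from the symmetry of the matrix variable in the polyhedral lift-and-project method of Lovász and Schrijver, applied to fractional stable set polytopes. First, we prove that for every graph and every $k\ge1$, the $k$th relaxation without symmetry is contained in $\mathrm e\ln(k+2)$ times the $k$th relaxation with symmetry. Then, for every large $k$ and every $\ell$, we construct a graph on which $k$ iterations with symmetry bound the stability number better than $\ell$ iterations without it, by a factor of at least $(1-o(1))\ln k$. Hence the gap introduced by Au and Tunçel, whose examples have gap $1.05$, is $\Theta(\log k)$ in the worst case.

**Keywords:** stable set problem, lift-and-project, integer programming, graph covers
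**AMS Subject Classification:** 90C10, 90C27, 05C69

## 1 Introduction

Lift-and-project methods strengthen the linear programming relaxation of a 0,1 program by introducing variables that stand for products of the original ones. Imposing more identities on these products gives a tighter relaxation, and it is natural to ask what each identity is worth. We study this question for the identity $x_ix_j=x_jx_i$.

For a polytope $P\subseteq[0,1]^n$, let $K(P)$ be the cone generated by the vectors $\binom1x$ with $x\in P$, and give the additional coordinate the index $0$. Writing $e_j$ for the unit vectors, set

$$M_0(P):=\left\{Y:\ \operatorname{diag}(Y)=Ye_0=Y^Te_0,\ \ Ye_j,\,Y(e_0-e_j)\in K(P)\ \ \forall j\in\{1,\dots,n\}\right\},$$

and let $M(P)$ consist of the symmetric matrices in $M_0(P)$. The operators of Lovász and Schrijver [13] are

$$N_0(P):=\left\{x:\ \exists Y\in M_0(P),\ Ye_0=\tbinom1x\right\},\qquad N(P):=\left\{x:\ \exists Y\in M(P),\ Ye_0=\tbinom1x\right\}.$$

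Related operators are due to Sherali and Adams [15] and to Balas, Ceria and Cornuéjols [6]. Comparisons can be found in [4, 10, 11].

Given a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of its stable sets, and let

$$\mathrm{FRAC}(G):=\left\{x\in[0,1]^{V(G)}:\ x_u+x_v\le1\ \ \forall\{u,v\}\in E(G)\right\}.$$

We write $N_0^k(G)$ and $N^k(G)$ for the results of $k$ applications of the two operators to $\mathrm{FRAC}(G)$. These polytopes coincide for $k=1$ [13], and Lipták and Tunçel [12] conjectured that they coincide for all $k$. Au and Tunçel [3] (see also [2]) refuted this with two seven-node graphs. They defined the *gap*

$$g_k(G):=\min\left\{\beta:\ \beta N^k(G)\supseteq N_0^k(G)\right\},$$

observed that $g_2=1.05$ for their graphs, and proposed the study of $g_k$ in general. A lemma of [13], recalled in Lemma 2(d) below, gives $g_k(G)\le k+2$.

Here, we find the order of growth of the largest gap. Let $\mathbf 1$ be the all-ones vector, and put $\alpha(P):=\max\{\mathbf 1^Tx:x\in P\}$.

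**Theorem 1.**

*(i) For every graph $G$ and every $k\ge1$, we have $g_k(G)\le \mathrm e\ln(k+2)$.*

*(ii) For every $\delta>0$ there is $k_0$ such that, for all $k\ge k_0$ and all $\ell$, some graph $G$ satisfies*
$$\alpha\big(N_0^\ell(G)\big)\ \ge\ (1-\delta)(\ln k)\,\alpha\big(N^k(G)\big).$$

*(iii) For every $\delta>0$ and every $\ell$, some graph $G$ satisfies*
$$\alpha\big(N_0^\ell(G)\big)\ \ge\ \left(\tfrac{10}9-\delta\right)\alpha\big(N^2(G)\big).$$

Taking $\ell=k$, we obtain

$$(1-o(1))\ln k\ \le\ \sup_G g_k(G)\ \le\ \mathrm e\ln(k+2),$$

and $\sup_Gg_k(G)\ge10/9$ for every $k\ge2$. Since $\ell$ is arbitrary, no number of additional $N_0$ iterations that depends only on $k$ can remove the logarithmic loss. The graphs in (ii) and (iii) depend on $\ell$.

## 2 Preliminaries

The polytopes $N_0^k(G)$ and $N^k(G)$ decrease with $k$ and contain $\mathrm{STAB}(G)$. They are also *lower-comprehensive*: they contain $y$ whenever they contain some $x\ge y\ge0$. We use these standard facts without comment.

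Lovász and Schrijver [13] showed that $N_0(P)=\bigcap_v\operatorname{conv}\{x\in P:x_v\in\{0,1\}\}$. Thus $x\in N_0^{\ell+1}(G)$ if and only if, for each node $v$, we can write

$$x=x_vx^1+(1-x_v)x^0,\qquad x^0,x^1\in N_0^\ell(G),\quad x^0_v=0,\quad x^1_v=1. \tag{1}$$

We call (1) a *split* of $x$ at $v$.

**Lemma 2.** *Let $\Gamma\in\{N_0,N\}$ and $k\ge0$.*

*(a) If $\varphi:G'\to G$ is a graph homomorphism and $x\in\Gamma^k(G)$, then $x\circ\varphi\in\Gamma^k(G')$. In particular, the restriction of $x$ to a subgraph $G'$ lies in $\Gamma^k(G')$.*

*(b) If $G'$ is an induced subgraph of $G$, then every point of $\Gamma^k(G')$, extended by zeros, lies in $\Gamma^k(G)$.*

*(c) If $x\in\Gamma^k(G)$ vanishes on the neighbours of $v$, then $x$ remains in $\Gamma^k(G)$ when $x_v$ is changed to $1$.*

*(d) We have $\frac1{k+2}\mathbf 1\in N^k(G)$. For $n\ge2$, the inequality $\mathbf 1^Tx\le1$ is valid for $N^{n-2}(K_n)$.*

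*Proof.* Part (d) is from [13]. The other parts are clear for $k=0$ and follow by induction on $k$, by modifying a matrix $Y$ that certifies the membership of $x$. For (a), use the matrix $(Y_{\varphi(u)\varphi(v)})$, where $\varphi(0):=0$. For (b), add zero rows and columns. For (c), we may assume $x_v=0$. The rows and columns of $v$ and its neighbours are then zero, and we replace the row and column of $v$ by copies of the zeroth ones, with $Y_{vv}=1$. □

The next lemma is also of a standard kind (compare the treatment of clique cutsets in [12]).

**Lemma 3.** *Let $G=G_1\cup G_2$, where $G_1$ and $G_2$ share at most one node. If $x|_{G_i}\in N_0^\ell(G_i)$ for $i=1,2$, then $x\in N_0^\ell(G)$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being clear. Let $\ell\ge1$, take a node $v$, say in $G_1$, and split $x|_{G_1}$ at $v$ into $y^0,y^1$. If there is no common node, extend both points by $x|_{G_2}$. If $u$ is the common node, split $x|_{G_2}$ at $u$ into $z^0,z^1$, and extend $y^i$ by $y^i_uz^1+(1-y^i_u)z^0$. By induction, the extended points lie in $N_0^{\ell-1}(G)$. They form a split of $x$ at $v$. □

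Up to a small loss, membership in $N_0^\ell(G)$ can be checked on balls. The proof deletes a layer of nodes, as in Baker's shifting technique [5]. Locality is also exploited in the integrality gap constructions of [1, 8].

**Lemma 4.** *Let $R\ge1$ be an integer. Suppose that $x|_B\in N_0^\ell(G[B])$ for every ball $B$ of radius $R$ in $G$. Then $(1-1/R)^\ell x\in N_0^\ell(G)$.*

*Proof.* Put $\theta:=1-1/R$. We show that $\theta^jx\in N_0^j(G)$ for $0\le j\le\ell$. This holds for $j=0$, since every edge lies in a ball.

Suppose it holds for some $j<\ell$, and fix a node $v$. The set $D_v:=\operatorname{conv}\{y\in N_0^j(G):y_v\in\{0,1\}\}$ is lower-comprehensive. For $1\le i\le R$, obtain $x^{(i)}$ from $\theta^jx$ by setting to zero the coordinates at distance exactly $i$ from $v$.

On the nodes at distance less than $i$, the point $x^{(i)}$ belongs to the $N_0^{j+1}$-relaxation, so it can be split at $v$. On the nodes at distance more than $i$, it belongs to the $N_0^j$-relaxation. No edge joins these two sets, so Lemmas 3 and 2(b) give $x^{(i)}\in D_v$. The average of the points $x^{(i)}$ is at least $\theta^{j+1}x$. Hence $\theta^{j+1}x\in D_v$ for every $v$, as required. □

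## 3 An upper bound on the gap

We show that a nonlinear change of coordinates maps $N_0^k(G)$ into $N^k(G)$. Functions are applied to vectors coordinatewise.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $\psi(t):=\varepsilon t^{1+\varepsilon}$. For every graph $G$ and every $k\ge0$,*
$$x\in N_0^k(G)\quad\Longrightarrow\quad\psi(x)\in N^k(G).$$

*Proof.* The case $k=0$ follows from $\psi(t)\le t$ on $[0,1]$. Assume the statement for $k$, let $x\in N_0^{k+1}(G)$, and put $z:=\psi(x)\in N^k(G)$. Define a symmetric matrix $Y$ by $Ye_0=\operatorname{diag}(Y)=\binom1z$ and, for distinct nodes $u,v$,

$$Y_{uv}:=\begin{cases}0&\text{if }\{u,v\}\in E(G),\\ z_uz_v&\text{otherwise.}\end{cases}$$

Fix a node $v$. We have $Ye_v=z_v\binom1{z'}$, where $z'$ arises from $z$ by setting the neighbours of $v$ to $0$ and $v$ itself to $1$. By Lemma 2(c), $Ye_v\in K(N^k(G))$.

The vector $Y(e_0-e_v)$ has zeroth entry $1-z_v$. Its entry at a node $u$ is $0$ if $u=v$, is $z_u$ if $u$ is adjacent to $v$, and is $(1-z_v)z_u$ otherwise. If $x_v=1$, then $z$ vanishes on the neighbours of $v$, and this vector clearly lies in $K(N^k(G))$. So let $x_v<1$, take a split (1) of $x$ at $v$, and put

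$$y:=x_v\psi(x^1)+(1-x_v)\psi(x^0).$$

By induction, $y\in N^k(G)$. By the convexity of $\psi$, we have $y\ge z$. If $u$ is adjacent to $v$, then $x^1_u=0$ and $x^0_u=x_u/(1-x_v)$, so that

$$y_u=\frac{z_u}{(1-x_v)^\varepsilon}\ \ge\ \frac{z_u}{1-\varepsilon x_v}\ \ge\ \frac{z_u}{1-z_v}.$$

Therefore $0\le Y(e_0-e_v)\le(1-z_v)\binom1y$, with equality on the right in the zeroth coordinate. It follows that $Y\in M(N^k(G))$, and hence $z\in N^{k+1}(G)$. □

*Proof of Theorem 1(i).* Put $\varepsilon:=1/\ln(k+2)$, so that $\varepsilon\le1$ and $(k+2)^\varepsilon=\mathrm e$. For $x\in N_0^k(G)$, the weighted arithmetic–geometric mean inequality gives

$$x\ \le\ \frac{1}{1+\varepsilon}\cdot\frac{\mathrm e}{\varepsilon}\,\psi(x)+\frac{\varepsilon}{1+\varepsilon}\cdot\frac1{k+2}\mathbf 1 .$$

Both $\psi(x)$ and $\frac1{k+2}\mathbf 1$ lie in $N^k(G)$, and their coefficients add up to at most $\mathrm e/\varepsilon$. Thus $x\in(\mathrm e/\varepsilon)N^k(G)$. □

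## 4 Graphs with large gaps

For a weight vector $a$ and a set $S$ of nodes, let $a(S):=\sum_{v\in S}a_v$. Given an integer $k\ge0$ and reals $c,m>0$, we call $(k,c,m)$ *attainable* if for every $\ell$ there is a graph $G$ such that

- $\frac1c\mathbf 1\in N_0^\ell(G)$, and
- $N^k(G)$ has a valid inequality $a^Tx\le1$ with $a\ge0$ and $a(V(G))=m$.

Attainability is preserved when $k$ or $c$ increases and when $m$ decreases. Our aim is to make $m/c$ large.

**Lemma 6.** *If $(k,c,m)$ is attainable, then for every $\ell$ and every $\delta>0$ some graph $G'$ satisfies $\alpha(N_0^\ell(G'))\ge(m/c-\delta)\,\alpha(N^k(G'))$.*

*Proof.* Take $G$ and $a$ as in the definition, and let $D$ be large. Replace each node $v$ by $\lfloor Da_v\rfloor$ pairwise nonadjacent copies, and make the copies of adjacent nodes adjacent. For the resulting graph $G'$, Lemma 2(a) gives
$$\alpha(N_0^\ell(G'))\ge(Dm-|V(G)|)/c.$$
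Given $x\in N^k(G')$, let $\bar x_v$ be the largest value of $x$ on a copy of $v$, or $0$ if there is no copy. By Lemma 2(a),(b), we have $\bar x\in N^k(G)$. So $\mathbf 1^Tx\le Da^T\bar x\le D$. □

### 4.1 A construction from covers of large girth

We build a graph in which every solution for $N$ must satisfy a global counting constraint that cannot be detected locally. The mechanism is analogous to the "Ponzi schemes" of Block and Weinberger [7], which are flows that exist on branching trees but not on finite graphs. The addition of new nodes joined to parts of copies of an old graph recalls Zykov's construction [16].

Let $H$ and $F$ be disjoint graphs, and let $V(H)=A\cup U$ be a partition with $U\neq\emptyset$. Let $H^+$ be $H$ together with a new node $*$ whose neighbourhood is $A$.

Let $T$ be an $n$-fold cover of the complete bipartite graph with sides $V(F)$ and $U$, with covering map $\pi$. Thus every node has $n$ preimages, and $\pi$ is bijective on neighbourhoods. Put $W:=\pi^{-1}(V(F))$ and $S:=\pi^{-1}(U)$.

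Such covers exist with arbitrarily large girth. Indeed, free groups are residually finite [14], so for each $g$ there is a finite group $\Omega$ with elements $\omega_{vu}$ ($v\in V(F)$, $u\in U$) that satisfy no nontrivial reduced relation of length at most $g$. Joining $(v,\omega)$ to $(u,\omega\omega_{vu})$ for all $\omega\in\Omega$ gives a cover of girth greater than $g$.

Our graph has node set $V(T)\cup(W\times A)$, and we set $\pi(w,v):=v$ on $W\times A$. It is the union of the following *blocks* $G_t$, one for each $t\in V(T)$.

- For $w\in W$, the map $\pi$ identifies $V(H)$ with the union of $\{w\}\times A$ and the $T$-neighbours of $w$. Place a copy $H_w$ of $H$ on these nodes, and join $w$ to $\{w\}\times A$. This copy of $H^+$ is $G_w$.
- For $s\in S$, the map $\pi$ identifies $V(F)$ with the $T$-neighbours of $s$. Place a copy $F_s$ of $F$ on these nodes. The block $G_s$ consists of $F_s$ and the isolated node $s$.

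We denote the union by $G=G(H,A,F;T)$. The edges of $T$ are not edges of $G$. We partition $V(G)$ into $A':=W\times A$ and $U':=V(T)$.

**Proposition 7.** *Let $a,b\ge0$. Suppose that $a^Tx\le1$ is valid for $N^k(H)$, that $b^Tx\le1$ is valid for $N^k(F)$, and that $m:=b(V(F))\ge1$. Then $N^{k+1}(G)$ has a valid inequality $(a')^Tx\le1$ with $a'\ge0$ and*
$$a'(A')=a(A),\qquad a'(U')=\left(1-\tfrac1m\right)a(U)+1.$$

*Proof.* Write $a_s:=a_{\pi(s)}$ and $b_w:=b_{\pi(w)}$. Let $Y\in M(N^k(G))$ with $Ye_0=\binom1x$. The entries of $Y$ indexed by edges of $G$ are zero. Applying the first inequality to $Y(e_0-e_w)$ on $H_w$, and the second to $Ye_s$ on $F_s$, we get

$$\sum_{v\in A}a_vx_{(w,v)}+\sum_{s:\,\{s,w\}\in E(T)}a_s(x_s-Y_{sw})\le1-x_w\qquad(w\in W), \tag{2}$$

$$\sum_{w:\,\{s,w\}\in E(T)}b_wY_{ws}\le x_s\qquad(s\in S). \tag{3}$$

Multiply (2) by $b_w$ and (3) by $a_s$, and add all these inequalities. Since $Y$ is symmetric, its entries $Y_{sw}$ and $Y_{ws}$ cancel, leaving

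$$\sum_{w\in W}b_w\Big(x_w+\sum_{v\in A}a_vx_{(w,v)}\Big)+(m-1)\sum_{s\in S}a_sx_s\ \le\ nm .$$

Dividing by $nm$ gives the result. □

We now turn to $N_0$. For $y\in\mathbb R^{V(H)}$ and $q\in\mathbb R$, let $[y;q]\in\mathbb R^{V(G)}$ have value $q$ on $W$ and value $y_{\pi(v)}$ at every other node $v$. A *random point* of a set is a random vector with finitely many values, all of which lie in the set and have positive probability.

**Proposition 8.** *Let $0<q\le\frac12$, $\kappa\ge0$ and $y\in[0,1]^{V(H)}$. Suppose that $q\mathbf 1\in N_0^{\ell+1}(F)$, and that $y_u\le\frac12$ and $qy_u\le(1-q)\kappa$ for all $u\in U$. Suppose also the following.*

*(★) For every $u\in U$ and every $\tau$ with $0\le\tau\le\min\{\kappa,q,y_u\}$, there is a random point $X$ of $N_0^\ell(H^+)$, with mean $y$ on $H$ and $q$ at $*$, such that*
$$X_*,X_u\in\{0,1\},\qquad \mathbb E[X_*X_u]=\tau,\qquad \mathbb E[X_*X_{u'}]\le\kappa\quad\forall u'\in U.$$

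*If $R\ge1$ is an integer and $T$ has girth greater than $4R+5$, then $(1-1/R)^\ell\,[y;q]\in N_0^\ell(G)$.*

*Proof.* Put $\hat y:=[y;q]$. Call $\tau$ *admissible* for an edge $\{t,t'\}$ of $T$ if $0\le\tau\le\min\{\kappa,\hat y_t,\hat y_{t'}\}$. For a subgraph $G'$ containing $t$ and $t'$, a *$(t,t',\tau)$-point* of $G'$ is a random point $X$ of $N_0^\ell(G')$ with mean $\hat y|_{G'}$ such that $X_t,X_{t'}\in\{0,1\}$ and $\mathbb E[X_tX_{t'}]=\tau$.

*Step 1: one block.* We claim that, for admissible $\tau$, the block $G_t$ has a $(t,t',\tau)$-point with $\mathbb E[X_tX_{t''}]\le\kappa$ for every $T$-neighbour $t''$ of $t$.

For $t\in W$, this is (★). For $t\in S$, split the point $q\mathbf 1$ on $F_t$ at $t'$ into $f^0,f^1\in N_0^\ell(F_t)$. Choose 0,1 random variables $\xi,\eta$ with means $q,\hat y_t$ and with $\mathbb E[\xi\eta]=\tau$. Let $X$ equal $f^\xi$ on $F_t$ and $\eta$ at $t$. By Lemma 2(b),(c), this is a $(t,t',\tau)$-point, and

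$$\mathbb E[X_tX_{t''}]=\tau f^1_{t''}+(\hat y_t-\tau)f^0_{t''}\le\frac\kappa q\left(qf^1_{t''}+(1-q)f^0_{t''}\right)=\kappa .$$

*Step 2: a tree of blocks.* Fix $t_0\in V(T)$ and put $\rho:=2R+1$. The nodes within distance $\rho+1$ of $t_0$ induce a tree in $T$, which we root at $t_0$. For $t$ of depth at most $\rho$, let $G^t$ be the union of the blocks of $t$ and of its descendants of depth at most $\rho$. We claim that $G^t$ has a $(t,t',\tau)$-point for every $T$-neighbour $t'$ of $t$ and every admissible $\tau$.

We use downward induction on the depth. At depth $\rho$, the claim is Step 1. Otherwise, let $t_1,\dots,t_d$ be the children of $t$. Then $G^t=G_t\cup G^{t_1}\cup\dots\cup G^{t_d}$, and

$$V(G^{t_i})\cap V(G_t)=\{t,t_i\},\qquad V(G^{t_i})\cap V(G^{t_j})=\{t\}\quad(i\ne j). \tag{4}$$

Take $X$ on $G_t$ from Step 1. Each number $\tau_i:=\mathbb E[X_tX_{t_i}]$ is admissible for $\{t,t_i\}$, so $G^{t_i}$ has a $(t_i,t,\tau_i)$-point $Z^i$. Let $z^i(\xi,\eta)\in N_0^\ell(G^{t_i})$ be its conditional mean given $(Z^i_t,Z^i_{t_i})=(\xi,\eta)$. Extend $X$ to $G^{t_i}$ by

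$$X_{t_i}\,z^i(X_t,1)+(1-X_{t_i})\,z^i(X_t,0). \tag{5}$$

The expected coefficient of $z^i(\xi,\eta)$ in (5) equals the probability that $(Z^i_t,Z^i_{t_i})=(\xi,\eta)$. Indeed, both are determined by $\hat y_t$, $\hat y_{t_i}$ and $\tau_i$ through the same formulas. In particular, an undefined conditional mean occurs only with coefficient zero, and the extension has mean $\hat y$. The vector (5) agrees with $X$ at $t$ and $t_i$, and it lies in $N_0^\ell(G^{t_i})$.

By (4), the graph $G^t-t$ is obtained from $G_t-t$ by attaching disjoint graphs at single nodes. So Lemma 3 shows that each value of the extended $X$ restricts to a point of $N_0^\ell(G^t-t)$. If $X_t=1$, then the edge inequalities in $G_t$ and in the graphs $G^{t_i}$ force $X$ to vanish on the neighbours of $t$. Lemma 2(b),(c) now give $X\in N_0^\ell(G^t)$, which proves the claim.

Taking $t=t_0$ and $\tau=0$, and passing to the mean, we obtain $\hat y|_{G^{t_0}}\in N_0^\ell(G^{t_0})$.

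*Step 3: the whole graph.* Project $V(G)$ to $V(T)$ by sending $(w,v)$ to $w$ and fixing $V(T)$. The nodes of $G_t$ project to within $T$-distance $1$ of $t$. Hence adjacent nodes of $G$ have projections at distance at most $2$.

Let $B$ be a ball of radius $R$ in $G$ whose centre projects to $t_0$. If $G_t$ meets $B$, then $t$ is within distance $2R+1=\rho$ of $t_0$. So $G[B]$ is a subgraph of $G^{t_0}$, and $\hat y|_B\in N_0^\ell(G[B])$. Lemma 4 completes the proof. □

### 4.2 A gap of 10/9 after two iterations

*Proof of Theorem 1(iii).* Let $H$ and $F$ be triangles, let $A$ consist of one node of $H$, and write $U=\{u,u'\}$. The triangle inequality is valid for $N(K_3)$. By Proposition 7, $N^2(G)$ has a valid inequality with right-hand side $1$ and nonnegative coefficients of total weight
$$1+\tfrac23\cdot2+1=\tfrac{10}3.$$

Next, we apply Proposition 8 with $y=\frac13\mathbf 1$ and $q=\kappa=\frac13$. The graph $H^+$ has one 3-colouring in which $*$ shares its colour with $u$, and another in which it shares its colour with $u'$. Choose the first with probability $3\tau$ and the second otherwise. The incidence vector of a uniformly random colour class then satisfies (★) for $u$, and the case of $u'$ is symmetric.

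Since $R$ is arbitrary, $(2,c,\frac{10}3)$ is attainable for every $c>3$. Now apply Lemma 6. □

### 4.3 A logarithmic gap

To iterate the construction, we need a convenient way to verify (★). When the coordinates are of order $p$, the following lemma does this at a relative cost of order $p^2$.

**Lemma 9.** *Let $0<p\le\frac14$ and $p\mathbf 1\in N_0^{\ell+1}(F)$. Let $x^0,x^1\in N_0^{\ell+1}(H)$ be at most $2p$ on $U$, and suppose that $x^1$ vanishes on $A$. If the girth of $T$ is sufficiently large in terms of $p$ and $\ell$, then*
$$(1-6p^2)\left[(1-p)x^0+px^1;\ p\right]\in N_0^\ell(G).$$

*Proof.* Put
$$\lambda:=1-5p^2,\qquad q:=\lambda p,\qquad y:=\lambda\left((1-p)x^0+px^1\right),\qquad\kappa:=3p^2.$$
For $u\in U$, we have $y_u\le\frac12$ and $qy_u\le2p^2\le(1-q)\kappa$.

To verify (★), fix $u$ and $\tau$. Split $x^0$ at $u$ into $z^0,z^1$, and let $\bar x$ be $x^1$ with its $u$-coordinate set to zero. Consider the following assignment of probabilities.

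| $X$ on $H$ | $X_*$ | probability |
|---|---|---|
| $\bar x$ | 1 | $q-\tau$ |
| $e_u$ | 1 | $\tau$ |
| $\bar x$ | 0 | $\tau$ |
| $z^1$ | 0 | $\lambda(1-p)x^0_u$ |
| $z^0$ | 0 | $\lambda(1-p)(1-x^0_u)$ |
| $e_u$ | 0 | $qx^1_u$ |

These probabilities add up to $\lambda+\tau+qx^1_u\le1$, and we give the remaining probability to the zero vector. By Lemma 2(b),(c), all the listed points lie in $N_0^\ell(H^+)$.

The mean of $X$ is as required, except that $\mathbb E[X_u]=y_u+\tau$. The event $\{X_*=0,\ X_u=1\}$ has probability $y_u\ge\tau$. On a part of it of probability $\tau$, change $X_u$ to $0$. Now the mean is correct, $\mathbb E[X_*X_u]=\tau$, and $\mathbb E[X_*X_{u'}]\le qx^1_{u'}\le\kappa$ for $u'\in U\setminus\{u\}$. Thus (★) holds.

Finally, apply Proposition 8 with $R$ so large that $(1-1/R)^\ell\ge1-p^2$. □

The *join* of two disjoint graphs is obtained by adding all edges between them.

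**Lemma 10.** *Let $a^Tx\le1$ be valid for $N^k(G_1)$, and let $b^Tx\le1$ be valid for $N^k(G_2)$, where $a,b\ge0$ and $m:=b(V(G_2))\ge1$. Extend $a$ and $b$ by zeros to the join $J$ of $G_1$ and $G_2$. Then, for every $j\ge0$, the inequality*
$$a^Tx+\left(1-(1-1/m)^j\right)b^Tx\le1$$
*is valid for $N^{k+j}(J)$.*

*Proof.* The case $j=0$ follows from Lemma 2(a). Suppose that $a^Tx+\nu b^Tx\le1$ is valid for $N^{k+j}(J)$, where $0\le\nu\le1$. Let $Y\in M(N^{k+j}(J))$ with $Ye_0=\binom1x$. For $v\in V(G_2)$, the vectors $Y(e_0-e_v)$ and $Ye_v$ give

$$a^Tx+\nu b^Tx-\nu\sum_ub_uY_{uv}\le1-x_v,\qquad\sum_ub_uY_{uv}\le x_v .$$

Hence $a^Tx+\nu b^Tx+(1-\nu)x_v\le1$. Averaging over $v$ with weights $b_v/m$ replaces $\nu$ by $\nu+(1-\nu)/m$, as required. □

We can now combine two attainable triples so that the values of $c$ almost add, while the values of $m$ receive an additional term.

**Proposition 11.** *Let $(k,c_1,m_1)$ and $(k,c_2,m_2)$ be attainable, where $2\le c_1\le c_2$ and $m_1,m_2\ge2$. Put $d:=c_1+c_2$, and let $r\ge0$ be an integer with $(1-1/d)^r\ge c_1/d$. Then*

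$$\left(k+\lceil m_2\ln m_2\rceil+r,\quad d\left(1-\frac6{d^2}\right)^{-r},\quad m_1+m_2-1+\frac{rm_1}{m_1+m_2+r}\right)$$

*is attainable.*

*Proof.* Fix $\ell$, and put $L:=\ell+r$, $p:=1/d$ and $\theta:=1-6p^2$. Choose graphs $G_1,G_2$ that witness the two triples for $L$ iterations of $N_0$, and let $F$ be their join.

Let $H_0$ be a copy of $F$, with $A_0:=V(G_1)$ and $U_0:=V(G_2)$. For $j<r$, define
$$H_{j+1}:=G(H_j,A_j,F;T_j),\qquad A_{j+1}:=A_j',\qquad U_{j+1}:=U_j',$$
where the girth of $T_j$ is large enough for the application of Lemma 9 below.

We first find the valid inequality. Put $k':=k+\lceil m_2\ln m_2\rceil$ and $m:=m_1+m_2-1$. By Lemma 10, after decreasing coefficients if necessary, $N^{k'}(F)$ has a valid inequality with weight $m_1$ on $G_1$ and weight $m_2-1=m-m_1$ on $G_2$.

Applying Proposition 7 $r$ times, we obtain a valid inequality for $N^{k'+r}(H_r)$ with weight $m_1$ on $A_r$ and weight $m-m_1(1-1/m)^r$ on $U_r$. Since $(1-1/m)^r\le m/(m+r)$, its total weight is at least $m+rm_1/(m+r)$. This is at least the third entry of the stated triple.

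We next find the point. For $0\le\mu\le1$, let $x_0(\mu)$ equal $\mu/c_1$ on $G_1$ and $(1-\mu)/c_2$ on $G_2$. Define $x_{j+1}(\mu):=[x_j(\mu);p]$. These vectors are affine in $\mu$ and are at most $2p$ on $U_j$. Moreover, $x_j(0)$ vanishes on $A_j$, and $x_j(c_1/d)=p\mathbf 1$. We claim that

$$\theta^jx_j(\mu)\in N_0^{L-j}(H_j)\qquad\text{for }0\le j\le r\text{ and }0\le\mu\le(1-p)^j. \tag{6}$$

For $j=0$, this follows from Lemma 2(b) and convexity. In particular, $p\mathbf 1\in N_0^L(F)$. To pass from $j$ to $j+1$, apply Lemma 9 with

$$x^0:=\theta^jx_j\big(\mu/(1-p)\big),\qquad x^1:=\theta^jx_j(0).$$

Since $(1-p)x^0+px^1=\theta^jx_j(\mu)$, the lemma gives $\theta\,[\theta^jx_j(\mu);p]\in N_0^{L-j-1}(H_{j+1})$. This point is at least $\theta^{j+1}x_{j+1}(\mu)$, which proves (6).

Taking $j=r$ and $\mu=c_1/d$ yields $\theta^rp\mathbf 1\in N_0^\ell(H_r)$. □

It remains to solve the recursion. Call a positive function $f$ *realizable* if there is a constant $C$ such that $(\lfloor Cc\ln^2c\rfloor,\,c,\,cf(c))$ is attainable for all sufficiently large real $c$. Write $\ln^+t:=\max\{0,\ln t\}$.

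**Lemma 12.** *Let $0<\sigma\le\frac12$, and put $\Lambda:=\ln\frac1\sigma$ and $h:=\sigma\Lambda+(1-\sigma)\ln\frac1{1-\sigma}$. Suppose that a constant $\beta>0$ is realizable and that*
$$0<\gamma<\frac{\sigma\Lambda}{h}\cdot\frac{\beta}{\beta+2\Lambda}. \tag{7}$$
*Then $f(c):=\beta+\gamma\ln^+(c/c_0)$ is realizable for some $c_0\ge1$.*

*Proof.* Note that $\gamma<1$. We take $C$ and $c_0$ to be large. The constants in the $O(\cdot)$ terms below depend only on $\sigma$, $\beta$ and $\gamma$.

We show by induction on $\lfloor c\rfloor$ that $(\lfloor Cc\ln^2c\rfloor,c,cf(c))$ is attainable for all $c\ge\sigma c_0/2$. For $c\le c_0$, this is the hypothesis on $\beta$. For $c>c_0$, put

$$d:=c-12\Lambda,\quad c_1:=\sigma d,\quad c_2:=(1-\sigma)d,\quad m_i:=c_if(c_i),\quad r:=\lfloor\Lambda(d-1)\rfloor .$$

Both $c_1$ and $c_2$ lie in $[\sigma c_0/2,\,c-1]$, so the induction hypothesis applies to them. Also, $(1-1/d)^r\ge\mathrm e^{-r/(d-1)}\ge\sigma$. Thus Proposition 11 applies, and we estimate the three entries of the resulting triple.

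Since $m_2=O(c\ln c)$, the first entry is at most $C(1-\sigma)c\ln^2c+O(c\ln^2c)$. This is at most $Cc\ln^2c$ when $C$ is large.

The second entry is at most $d/(1-6\Lambda/d)\le d+12\Lambda=c$.

For the third entry, we use $0\le f(d)-f(td)\le\gamma\ln(1/t)$ for $0<t\le1$. This gives

$$m_1+m_2\ \ge\ df(d)-\gamma hd\ \ge\ cf(c)-\gamma hd-O(\ln c).$$

It also gives $m_1+m_2+r\le d\,(f(c_1)+2\Lambda)$, whence

$$\frac{rm_1}{m_1+m_2+r}\ \ge\ r\sigma\,\frac{f(c_1)}{f(c_1)+2\Lambda}\ \ge\ \sigma\Lambda\,\frac{\beta}{\beta+2\Lambda}\,d-O(1).$$

By (7), the third entry is at least $cf(c)$ when $c_0$ is large. This completes the induction. □

*Proof of Theorem 1(ii).* Let $c\ge2$ and $n:=\lfloor c\rfloor$. We have $\frac1c\mathbf 1\in\mathrm{STAB}(K_n)$, so Lemma 2(d) shows that $(n-2,c,n)$ is attainable. Hence the constant $\frac12$ is realizable. Lemma 12 with $\sigma=\beta=\frac12$ now gives a realizable function that tends to infinity. Therefore every positive constant is realizable.

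Fix $\gamma\in(0,1)$ with $\gamma>1-\delta$. Since $\sigma\Lambda/h\to1$ as $\sigma\to0$, we can satisfy (7) by first choosing $\sigma$ small and then choosing $\beta$ large. A second application of Lemma 12 gives constants $C$ and $c_0$ such that

$$\left(\lfloor Cc\ln^2c\rfloor,\ c,\ \gamma c\ln(c/c_0)\right)$$

is attainable for all large $c$. Given a large $k$, take $c:=k/(C\ln^2k)$. Then $(k,c,m)$ is attainable with $m/c=(\gamma-o(1))\ln k$, where the error term does not depend on $\ell$. Lemma 6 finishes the proof. □

## 5 Further questions on the gap

The two bounds in Theorem 1 differ asymptotically by a factor of $\mathrm e$. We do not know whether $\sup_Gg_k(G)/\ln k$ converges. Nor do we know the value of $\sup_Gg_2(G)$, which we have shown to be at least $10/9$.

The graphs of Section 4 are very large, since each application of the construction takes a cover of large girth. The growth of the largest gap in terms of the number of nodes is therefore a separate question. Every graph on $n$ nodes satisfies $N_0^n(G)=\mathrm{STAB}(G)$ [13], so Theorem 1(i) gives $g_k(G)\le\mathrm e\ln(n+2)$ for all $k$. Is this the correct order?

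Finally, the proof of Theorem 5 uses the fact that all constraints of $\mathrm{FRAC}(G)$, other than the bounds on the variables, come from edges. It would be interesting to determine the largest gap for other classes of lower-comprehensive polytopes, such as the packing relaxations studied by lift-and-project methods in [9, 10].
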